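# Deconvolution in Nested Simulation Is as Hard as Location Estimation: Minimax Rates for Every Additive Error Distribution with Finite Variance

Claude

*Autonomous unpublished manuscript*

With a budget of $M$ inner-level replicates, a jackknife estimator of the density of a conditional expectation has squared error of order $M^{-8/11}$ under regularity conditions. Yang et al. argue heuristically that their deconvolution estimator has the same rate. We determine how far this rate can be improved. For every distribution of additive, independent inner-level errors with finite variance, we find the minimax integrated squared error over a Sobolev class up to constant factors, allowing any sequential allocation. The errors enter only through the number of replicates needed to locate one scenario to a given accuracy. It follows that, for four derivatives, $M^{-8/11}$ is optimal exactly when the errors have finite Fisher information. An example shows that the Hellinger distances between translates of the error distribution do not determine even the exponent. If the error distribution is unknown but unimodal, one procedure matches the known-distribution risk up to a constant factor. Finally, for gamma errors of known shape below two and an unknown smooth variance function, we find the minimax rate on an interval where the density is bounded below.

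Additional Key Words and Phrases: Deconvolution, minimax lower bound, sequential allocation, location estimation, conditional variance function

## 1 INTRODUCTION

A nested simulation spends its budget on two things: drawing scenarios, and running replicates within each scenario. In portfolio risk assessment, for example, scenario $i$ is a history of the market up to some horizon, and replicate $j$ produces a discounted payoff $Y_{ij}$. The value of the portfolio at the horizon is the conditional expectation $X_i$ of this payoff. The analyst wants the probability density function $f$ of $X_i$, but can afford only $M$ replicates in total.

The usual estimators start from the scenario averages $\bar Y_i$, which are more dispersed than the $X_i$. Reference [18] showed that smoothing the averages gives mean squared error of order $M^{-4/7}$, and that a jackknife correction gives $M^{-8/11}$. Yang, Kent, Apley, Staum, and Ruppert [22] recast the problem as density deconvolution. They approximate the error in $\bar Y_i$ by a normal distribution, estimate its variance function from a few heavily replicated scenarios, and deconvolve by quadratic programming. Their aim, suggested by the results of Reference [19] for the variance of $X_i$, is to use fewer replicates and more scenarios. For a constant, known error variance they conjecture the rate $M^{-8/11}$. They also observe that errors rougher than the normal are easier to deconvolve, but that their distribution would be hard to estimate. This leaves open what the best procedure can achieve for a given error distribution, and how much is lost by not knowing that distribution.

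Classical deconvolution theory ties the rate to the decay of the error characteristic function [6], and Reference [5] treats repeated measurements. Reference [7] showed that sufficiently small errors do not slow the rate. In these works the replication, or the noise level, is given. Lower bounds under a budget have been obtained for scalar functionals with normal errors [21], and for dispersion measures [16] and Wasserstein loss [17] in the worst case over inner-level distributions. Reference [14] gives minimax rates for smooth binomial mixing densities with given numbers of trials. We know of no published result that gives the budget-constrained risk for each individual error distribution.

Our main contribution is such a result for additive errors with finite variance. Let $m_G(b)$ be the number of replicates needed to locate a single $X_i$ to within $b$ when the errors have distribution $G$. For densities with $s$ square-integrable derivatives, we show that the minimax risk has order
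$$\inf_{0<b\le1}\Big\{b^{2s}+\frac{m_G(b)}{Mb}\Big\}.$$
The lower bound is the substantial half. It covers every sequential allocation, has no logarithmic slack, and does not require $G$ to have a density. Its proof is a reduction: if most Fourier coefficients of $f$ could be learned cheaply, then a single scenario could be located cheaply.

Section 2 states this result, extends it to unknown unimodal errors, and treats an unknown variance function for gamma errors. Section 3 gives examples, including one for which pairwise comparisons of translates of $G$ predict the wrong exponent. Section 4 concludes, and the proofs are in the appendices.

## 2 MINIMAX FRAMEWORK FOR NESTED SIMULATION

A *procedure with budget $M$* takes at most $M$ steps. At each step it chooses a scenario $i\in\{1,\dots,M\}$ and observes that scenario's next replicate. The choice may depend on all previous observations and on an independent random seed, so scenarios may be abandoned and revisited. The procedure then reports an estimate $\hat f$. As in Reference [22], only replicates are charged.

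Fix an integer $s\ge1$, and let $\|\cdot\|$ denote the $\mathcal L_2(\mathbb R)$ norm. Let $\mathcal F$ be the set of densities whose $s$th weak derivative satisfies $\|f^{(s)}\|\le B$. We assume $B\ge B_s$, a constant specified in Appendix A; this amounts to a choice of units. Let $\mathcal F_+$ consist of those $f\in\mathcal F$ with $f\ge1/4$ on $[0,1]$.

### 2.1 Reducing Nested Simulation to a Location Problem

Consider the additive model, which is the setting of the rate calculation in Reference [22]:
$$Y_{ij}=X_i+\epsilon_{ij}.\tag{1}$$
All the $X_i$ and $\epsilon_{ij}$ are independent. Each $X_i$ has density $f$. Each $\epsilon_{ij}$ has distribution $G$, with mean zero and variance at most $\sigma^2$. The minimax risk is
$$R_M(G)=\inf\ \sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|^2,\tag{2}$$
where the infimum is over procedures with budget $M$ that may use knowledge of $G$.

Call a Borel function $T$ of $m$ numbers *equivariant* if adding a constant to every argument adds that constant to $T$. The average and the minimum are examples. Define
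$$m_G(b)=\min\big\{m\ge1:\ \Pr[\,|T(\epsilon_1,\dots,\epsilon_m)|\le b\,]\ge0.9\text{ for some equivariant }T\big\},\tag{3}$$
$$\rho_M(G)=\inf_{0<b\le1}\Big\{b^{2s}+\frac{m_G(b)}{Mb}\Big\}.\tag{4}$$
Chebyshev's inequality for the average gives $1\le m_G(b)\le(10\sigma^2+1)b^{-2}$ for $b\le1$. Therefore
$$cM^{-2s/(2s+1)}\le\rho_M(G)\le CM^{-2s/(2s+3)}.\tag{5}$$

**Theorem 1.** *There are positive constants $c$ and $C$, depending only on $(s,B,\sigma)$, such that in model (1), for every $M\ge1$ and every $G$ with mean zero and variance at most $\sigma^2$,*
$$c\,\rho_M(G)\le R_M(G)\le C\rho_M(G).$$
*The upper bound is attained with a uniform allocation. The lower bound remains true if $f$ is restricted to $\mathcal F_+$ and the squared error is integrated over $[0,1]$ only.*

*2.1.1 Remarks.* The procedure behind the upper bound gives each scenario just enough replicates to locate it to within the bandwidth $b$. It then removes the remaining bias by a well-conditioned deconvolution. Using fewer replicates with a more ambitious deconvolution can therefore gain at most a constant factor, whatever $G$ is. The same is true of adaptive allocation, although it can improve the rate when the target is one tail probability [3]. Because the constants are uniform, $G$ may also vary with $M$.

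### 2.2 Learning the Error Distribution

The best statistic $T$ in Equation (3) depends on $G$, which is rarely known. Call $G$ *unimodal* if, for some $\mu$, its distribution function is convex to the left of $\mu$ and concave to the right. This allows skewness, jumps in the density, an unbounded density, and an atom at $\mu$.

**Theorem 2.** *There is a procedure with budget $M$, depending only on $(M,s,B,\sigma)$, such that in model (1),*
$$\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|^2\le C\,R_M(G)$$
*for every unimodal $G$ with mean zero and variance at most $\sigma^2$. The constant $C$ depends only on $(s,B,\sigma)$.*

The procedure spends a fixed fraction of the budget on one pilot scenario. It uses the pilot to propose statistics $T$, to test their accuracy, and to estimate the error distribution of the statistic it selects. We make no claim of computational efficiency.

The corresponding statement for a single location problem is false. Reference [4] showed that not knowing a unimodal error distribution can cost a power of the sample size, even under symmetry. In nested simulation, the cost of learning $G$ is shared among many scenarios.

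### 2.3 The Cost of an Unknown Conditional Variance Function

Reference [22] emphasizes that the inner-level variance $h(x)$ often depends on $X_i=x$, and its portfolio example has gamma errors. Consider the model
$$Y_{ij}=X_i+a(X_i)\,(\Gamma_{ij}/\alpha-1),\tag{6}$$
where the $\Gamma_{ij}$ are independent gamma variables with shape $\alpha$ and unit scale, independent of the $X_i$. Here $h=a^2/\alpha$. For an integer $\beta\ge2$, let $\mathcal A_\beta$ be the set of $\beta$ times continuously differentiable functions $a:\mathbb R\to[1/2,2]$ with $|a'|\le1/2$ and $|a^{(j)}|\le B$ for $2\le j\le\beta$.

**Theorem 3.** *Let $0<\alpha<2$ and $\beta\ge s+1$ be known. In model (6), with the infimum over all procedures with budget $M$,*
$$\inf\ \sup_{f\in\mathcal F_+,\ a\in\mathcal A_\beta}\mathrm E\int_0^1(\hat f-f)^2\ \asymp\ M^{-2s/(2s+1+\alpha)}+M^{-2(\beta-1)/(2\beta+1)}.\tag{7}$$
*The implied constants depend only on $(s,B,\alpha,\beta)$.*

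The first term is the rate for a known, constant variance. The second is the rate for estimating the derivative of the variance function. Ignorance of that function leaves the rate unchanged exactly when $\beta\ge1+3s/(1+\alpha)$. At $\beta=s+1$ it removes the entire advantage of gamma errors over normal errors.

## 3 EXAMPLES AND DISCUSSION

### 3.1 When the Rate $M^{-8/11}$ Can Be Improved

Let $\mathcal I(G)=\int(g')^2/g$ if $G$ has an absolutely continuous density $g$, and let $\mathcal I(G)=\infty$ otherwise. This is the Fisher information for location.

**Corollary 1.** *Fix $G$ with mean zero and finite variance. If $\mathcal I(G)<\infty$, then $R_M(G)\asymp M^{-2s/(2s+3)}$. If $\mathcal I(G)=\infty$, then $R_M(G)=o(M^{-2s/(2s+3)})$.*

Thus, for normal errors and $s=4$, no penalty or allocation can improve the rate conjectured in Reference [22]. Laplace errors give the same rate as normal errors, although they are much easier to deconvolve when the replication is fixed.

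For gamma errors with shape $\alpha<2$, the sample minimum gives $m_G(b)\asymp b^{-\alpha}$. This is a classical nonregular rate [12], which we verify in Appendix C. Table 1 collects some consequences. The distributions in its first four rows are unimodal, so by Theorem 2 they need not be known.

**Table 1. Minimax Rates for $s=4$**

| Errors | Variance function | Rate |
|---|---|---|
| Normal, Laplace, or gamma with $\alpha>2$ | constant | $M^{-8/11}$ |
| Exponential | constant | $M^{-4/5}$ |
| Gamma with $\alpha=1/2$ | constant | $M^{-16/19}$ |
| None | zero | $M^{-8/9}$ |
| Exponential | unknown, $\beta=5$ | $M^{-8/11}$ |
| Exponential | unknown, $\beta=6$ | $M^{-10/13}$ |
| Exponential | unknown, $\beta\ge7$ | $M^{-4/5}$ |

*Note:* The last three rows refer to the classes and loss of Theorem 3.

### 3.2 An Example in Which Pairwise Comparisons Fail

Let $G_u$ denote $G$ translated by $u$. In the preceding examples, $m_G(b)$ has the order of the reciprocal squared Hellinger distance between $G$ and $G_b$. One might hope to state Theorem 1 in terms of such distances. The next result rules this out.

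**Theorem 4.** *There is a compactly supported $G$ with mean zero such that $G$ and $G_u$ are mutually singular for every $u\ne0$, and yet*
$$\limsup_{M\to\infty}\frac{\log R_M(G)}{\log M}=-\frac{2s}{2s+3}.$$

For this $G$, one replicate decides without error between any two specified values of $X_i$. The Hellinger, total variation, and Kullback–Leibler distances between its translates are the same as in a noiseless simulation. Nevertheless, along a sequence of budgets its exponent is that of normal errors, the worst allowed by Equation (5).

The closest precedent is Theorem 1.7 of Reference [4]. For each sample size, it gives a distribution whose fine structure makes the two-point bound for location estimation unattainable. We use the same principle, with a Riesz product [23] to obtain one distribution for infinitely many budgets.

## 4 CONCLUSIONS

For additive errors with finite variance, the best accuracy of a nested density estimate is determined, up to constants, by the cost of locating one scenario. The rate conjectured in Reference [22] is optimal for four derivatives precisely when the Fisher information is finite. Otherwise a faster rate is possible, and for unimodal errors it is attainable without knowing their distribution. For gamma errors with shape below two, the smoothness of an unknown variance function determines how much of the gain survives.

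These results do not give sharp constants, and they do not prove that the quadratic programming estimator itself attains its conjectured rate. We also leave open the analogue of Theorem 1 for arbitrary heteroscedastic errors.

## APPENDIX

## A PROOF OF THEOREM 1

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They depend only on the parameters allowed in the result being proved. We write $\varphi$ for characteristic functions, $\mathrm{TV}$ for total variation distance, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities
$$\tfrac12H^2\le\mathrm{TV}\le H,\qquad H^2(P^m,Q^m)\le mH^2(P,Q),\qquad H^2(G,G_u)\le\mathcal I(G)u^2/4.\tag{8}$$
A statistic as in Equation (3) separates the locations $0$ and $3b$, with both error probabilities at most $0.1$. Hence
$$m_G(b)\,H^2(G,G_{3b})\ge0.64.\tag{9}$$
Every smooth, compactly supported density $g$ has finite Fisher information, because $(g')^2\le2g\sup|g''|$.

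Let $f_0$ be the convolution of the uniform density on $[-1/2,3/2]$ with a fixed $C^\infty$ density supported in $[-1/2,1/2]$. Then $f_0$ is supported in $[-1,2]$ and equals $1/2$ on $[0,1]$. Also, $\varphi_{f_0}(2\pi k)=0$ for all integers $k\ne0$. Set $B_s=2\|f_0^{(s)}\|$.

By Plancherel's identity and $|\varphi_f|\le1$, we have $\|f^{(j)}\|\le C$ for $f\in\mathcal F$ and $0\le j\le s$. Suppose an estimate $\hat\varphi$ satisfies $\mathrm E|\hat\varphi(t)-\varphi_f(t)|^2\le\delta$ for $|t|\le1/(2b)$. Let $\hat f$ be the real part of its inverse Fourier transform over that range. Plancherel's identity gives
$$\mathrm E\|\hat f-f\|^2\le(2b)^{2s}\|f^{(s)}\|^2+\delta/(2\pi b).\tag{10}$$
Finally, if $Z$ lies in an interval of half-length $b$ with probability at least $0.7$, then
$$|\varphi_Z(t)|\ge0.7\cos(1/2)-0.3>0.3\qquad\text{for }|t|\le1/(2b).\tag{11}$$

**Proof of Theorem 1.** *Upper bound.* Fix $b\in(0,1]$, let $m=m_G(b)$, and let $T$ be as in Equation (3). If $m>M$, the estimate $\hat f=0$ has risk at most $C\le Cm/(Mb)$. Otherwise, apply $T$ to $m$ replicates of each of $n=\lfloor M/m\rfloor$ scenarios. This gives $T_i=X_i+Z_i$, with $Z_i$ independent of $X_i$. By Equation (11), the usual deconvolution estimate
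$$\hat\varphi(t)=\frac1{n\varphi_Z(t)}\sum_{i=1}^ne^{\mathrm itT_i}$$
is unbiased and has variance at most $Cm/M$ for $|t|\le1/(2b)$. Apply Equation (10) and optimize over $b$.

*Lower bound.* Let $V$ have density $f_0$, and let $\tau\ge1$ be a bounded stopping rule for the sequence $V+\epsilon_1,V+\epsilon_2,\dots$. Define
$$S_{\tau,t}=\mathrm E[e^{\mathrm itV}\mid V+\epsilon_1,\dots,V+\epsilon_\tau],\qquad J(t)=\sup_\tau\frac{\mathrm E|S_{\tau,t}|^2}{\mathrm E\tau}\le1.$$
Thus $J(t)$ measures the most information about frequency $t$ that can be bought per replicate. We use three lemmas, whose proofs follow this one.

**Lemma 1.** *Let $\eta=1/90$. There is a constant $C_1$, depending only on $\sigma$, with the following property. For each $\lambda\in(0,1)$, from a single sample $Y_j=x+\epsilon_j$ of size at most $C_1/\lambda$, one can compute:*

*(i) an equivariant statistic $A$ whose error $D=x-A$ satisfies $\Pr[|D|>1/4]\le\eta$;*

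*(ii) for every $t$ with $J(t)>\lambda$, a randomized function $W_t$ of the differences $Y_j-A$ such that $|W_t|\le1$ and $\mathrm E|W_t-e^{\mathrm itD}|\le\eta$.*

**Lemma 2.** *For every integer $N\ge1$, at least $N$ of the integers $k\in\{1,\dots,4N\}$ satisfy $J(2\pi k)\le2C_1/m_G(1/N)$.*

**Lemma 3.** *If $N$ of the integers $k\in\{1,\dots,4N\}$ satisfy $J(2\pi k)\le\lambda$, then every procedure with budget $M$ satisfies*
$$\sup_{f\in\mathcal F_+}\mathrm E\int_0^1(\hat f-f)^2\ge c\min\{N^{-2s},\,N/(\lambda M)\}.$$

Let $N$ be the smallest positive integer with $Nm_G(1/N)/M\ge N^{-2s}$. Lemmas 2 and 3 give a risk of at least $cN^{-2s}$. If $N\ge2$, taking $b=1/(N-1)$ in Equation (4) gives $\rho_M(G)\le2(N-1)^{-2s}\le CN^{-2s}$. If $N=1$, then $\rho_M(G)\le C$ by Equation (5). In both cases the risk is at least $c\rho_M(G)$. □

**Proof of Lemma 1.** Put $\kappa=16/\eta^2$ and $m_1=\lceil4(\kappa+1)/(\eta\lambda)\rceil$. Let $A$ be the average of the first $m_0$ observations, with $m_0$ chosen below. The next $m_1$ observations are reserved for part (ii), and are reused for every $t$.

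Fix $t$ with $J(t)>\lambda$. Choose $\tau$ such that $I=\mathrm E|S_{\tau,t}|^2>\lambda\mathrm E\tau$. Regard $\tau$ and $S_{\tau,t}$ as Borel functions defined on all input sequences. Let $r=\lceil\kappa/I\rceil$. Since $I\le1$ and $\tau\ge1$,
$$r\le r\,\mathrm E\tau\le(\kappa+1)/\lambda.\tag{12}$$

We make one scenario imitate $r$ scenarios. Draw $V_1,\dots,V_r$ independently from $f_0$. In run $l$, feed the stopping rule the values $Y_j-A+V_l$, taking unused reserved observations until it stops. Let $S_l$ be the resulting value of $S_{\tau,t}$. If the runs require more than $m_1$ observations, set $W_t=0$. Otherwise, let $W_t$ be the projection onto the closed unit disc of
$$\frac1{rI}\sum_{l=1}^re^{-\mathrm itV_l}S_l=e^{\mathrm itD}\zeta,\qquad\text{where}\quad\zeta=\frac1{rI}\sum_{l=1}^re^{-\mathrm itU_l}S_l,\quad U_l=V_l+D.$$

The inputs to run $l$ are $U_l+\epsilon_j$, and the projection commutes with rotations. Hence the loss $|W_t-e^{\mathrm itD}|$ is a function of $(U_1,\dots,U_r)$ and the reserved errors alone. It takes values in $[0,2]$. It equals $1$ if the observations run out, and is at most $|\zeta-1|$ otherwise.

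First evaluate this function under the ideal distribution in which the $U_l$ are independent draws from $f_0$. Extending the error sequence indefinitely, the runs are then independent copies of the experiment that defines $S_{\tau,t}$. Each term $e^{-\mathrm itU_l}S_l$ has mean $\mathrm E|S_l|^2=I$ and second absolute moment $I$. Thus
$$\mathrm E|\zeta-1|\le(rI)^{-1/2}\le\eta/4.$$
By Equation (12) and Markov's inequality, the observations run out with probability at most $\eta/4$. The ideal expected loss is therefore at most $\eta/2$.

In the actual experiment, given $D$, the $U_l$ are independent draws from $f_0(\cdot-D)$ and are independent of the reserved errors. By Equation (8), their joint distribution is within $|D|\sqrt{r\mathcal I(f_0)}/2$ of the ideal one in total variation. Since $\mathrm ED^2\le\sigma^2/m_0$, the actual expected loss is at most
$$\frac\eta2+\sigma\sqrt{\frac{(\kappa+1)\mathcal I(f_0)}{\lambda m_0}}.$$
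Take $m_0=\lceil C/\lambda\rceil$, with $C$ large enough that this bound and $16\sigma^2/m_0$ are both at most $\eta$. Parts (i) and (ii) follow, and $m_0+m_1\le C_1/\lambda$. □

**Proof of Lemma 2.** Put $\lambda=2C_1/m_G(1/N)$. There is nothing to prove if $\lambda\ge1$. Otherwise, call $k$ *hard* if $J(2\pi k)\le\lambda$, and suppose that fewer than $N$ of the integers $1,\dots,4N$ are hard.

We use the pigeonhole argument familiar from Steinhaus's theorem on difference sets. Fix $l\in\{1,\dots,N\}$. Of the $3N$ pairs $(k,k+l)$ with $1\le k\le3N$, fewer than $2N$ contain a hard integer. Choose a pair that contains none, and use Lemma 1 to form $\tilde W_l=W_{2\pi(k+l)}\overline{W_{2\pi k}}$. Then $\mathrm E|\tilde W_l-e^{2\pi\mathrm ilD}|\le2\eta$.

Let $\hat D$ be the smallest minimizer over $[-1/4,1/4]$ of
$$\Delta(d)=\frac1N\sum_{l=1}^N|\tilde W_l-e^{2\pi\mathrm ild}|.$$
With probability at least $1-\eta-8\eta=0.9$, both $|D|\le1/4$ and $\Delta(D)\le1/4$. On this event, $u=\hat D-D$ satisfies $|u|\le1/2$ and
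$$\frac12\ge\Delta(D)+\Delta(\hat D)\ge\frac1N\sum_{l=1}^N|e^{2\pi\mathrm ilu}-1|\ge1-\Big|\frac1N\sum_{l=1}^Ne^{2\pi\mathrm ilu}\Big|.$$
For $u\ne0$, the last modulus is at most $1/(N|\sin\pi u|)\le1/(2N|u|)$. Hence $|u|\le1/N$.

The randomized equivariant statistic $A+\hat D$ is thus within $1/N$ of $x$ with probability at least $0.9$. Its error does not depend on $x$, so some fixed value of the auxiliary random numbers does at least as well. It uses at most $C_1/\lambda=m_G(1/N)/2$ observations, which contradicts Equation (3). □

**Proof of Lemma 3.** Let $\mathcal K$ be the given set of $N$ integers. For $|\theta_k|\le\delta=c_0N^{-s-1/2}$, define
$$f_\theta(x)=f_0(x)\Big\{1+\sum_{k\in\mathcal K}\theta_k\cos2\pi kx\Big\}.$$
This function integrates to one. Leibniz's rule and orthogonality on $[-1,2]$ give $\|(f_\theta-f_0)^{(s)}\|\le CN^{s+1/2}\delta$. For small $c_0$ we therefore have $N\delta\le1/2$ and $f_\theta\in\mathcal F_+$.

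We bound the Fisher information by reducing interleaved sampling to one scenario at a time, an idea used for coin mixtures in Reference [13]. Let $\tau_i$ be the final number of replicates of scenario $i$. Let $s_{ki}$ be the posterior mean of $\cos2\pi kX_i$ under the prior $f_0$, given those replicates. It is zero if $\tau_i=0$.

The event $\{\tau_i=m_i\text{ for all }i\}$ is determined by the seed and the $Y_{ij}$ with $j\le m_i$. Considering each such event separately shows that the likelihood ratio of the seed and the observed data, relative to $\theta=0$, is
$$\prod_{i=1}^M\Lambda_i(\theta),\qquad\Lambda_i(\theta)=1+\sum_{k\in\mathcal K}\theta_ks_{ki}\in[1/2,3/2].$$
The score for $\theta_k$ is $\sum_i\xi_i$, where $\xi_i=s_{ki}/\Lambda_i(\theta)$.

The same likelihood formula holds if each scenario has its own parameter $\theta^{(i)}$, so $\mathrm E_0\prod_i\Lambda_i(\theta^{(i)})=1$ identically. Differentiate with respect to $\theta^{(i)}_k$ and $\theta^{(i')}_k$, and then set all the parameters equal. This gives $\mathrm E_\theta[\xi_i\xi_{i'}]=0$ for $i\ne i'$.

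Now condition on the seed and on the complete replicate sequences of all scenarios other than $i$. Then $\tau_i$ is either identically zero or a stopping rule of the kind in the definition of $J$. With expectations taken over scenario $i$ only,
$$\mathrm E_\theta\xi_i^2=\mathrm E_0[s_{ki}^2/\Lambda_i(\theta)]\le2\lambda\,\mathrm E_0\tau_i\le4\lambda\,\mathrm E_\theta\tau_i.$$
The last step uses $f_\theta\ge f_0/2$. Remove the conditioning and sum over $i$. Since $\sum_i\tau_i\le M$, the Fisher information for $\theta_k$ is at most $4\lambda M$.

Give the $\theta_k$ independent priors with density $\delta^{-1}\cos^2(\pi\theta_k/(2\delta))$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\delta^2$. The van Trees inequality [9] bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the mean information in the data. Its regularity conditions hold because the likelihood is a polynomial in $\theta$ with bounded coefficients, and is bounded away from zero.

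Put $\hat\theta_k=4\int_0^1\hat f(x)\cos2\pi kx\,dx$. By Bessel's inequality, the Bayes risk is at least
$$\frac18\sum_{k\in\mathcal K}\mathrm E(\hat\theta_k-\theta_k)^2\ge\frac N{8(4\lambda M+\pi^2/\delta^2)}\ge c\min\{N^{-2s},\,N/(\lambda M)\}.\qquad\square$$

## B PROOF OF THEOREM 2

By Theorem 1, it suffices to obtain risk at most $C\rho_M(G)$. We may assume that $M$ exceeds a constant depending only on $(s,B,\sigma)$, since otherwise $\hat f=0$ suffices.

We use the following form of the Le Cam–Birgé selection theorem [1, 2]. There is a universal constant $C_*$ such that, for every finite set $\mathcal Q$ of distributions and all $n,z\ge1$, some estimator $\hat Q\in\mathcal Q$ has the following property. Given $n$ independent draws from any distribution $P$, with probability at least $1-e^{-z}$,
$$H^2(P,\hat Q)\le C_*\Big\{\min_{Q\in\mathcal Q}H^2(P,Q)+\frac{\log|\mathcal Q|+z}n\Big\}.\tag{13}$$

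Put $u_{-1}=0$ and $u_j=M^{-2}(1+M^{-1/2})^j$ for $j\ge0$. Let $K$ be the first index with $u_K\ge M^4$. Consider the functions
$$q=\sum_{j=0}^K(u_j-u_{j-1})\mathbf 1_{I_j},\tag{14}$$
where each $I_j$ is empty or is a closed interval with endpoints in $M^{-6}\mathbb Z\cap[-M,M]$. Let $\mathcal Q$ consist of those with positive integral, normalized to be densities. Then $\log|\mathcal Q|\le C\sqrt M\log^2M$.

### B.1 The Procedure

Let $M_1=\lfloor M/5\rfloor$, and draw four blocks of $M_1$ replicates from scenario 1.

1. Let $A$ be the average of the first block, and subtract it from the other three blocks. Given $D=X_1-A$, the resulting residuals are independent with distribution $G_D$.

2. Use the second block to select $\hat G\in\mathcal Q$ as in Equation (13), with $z=\log M$. For each $m\le\sqrt M$, form the following equivariant candidates.
   - Let $b_m$ be the infimum of those $b\ge1/M$ for which some equivariant function of $m$ draws from $\hat G$ lies in an interval of half-length $b$ with probability at least $0.89$. Let $T'_m$ be a function that does so with $b=2b_m$.
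   - For $m\ge2$, let $T''_m$ be the smaller member of the closest pair of arguments, with ties broken by index.

3. Evaluate each candidate on $\lfloor M_1/m\rfloor$ disjoint batches from the third block. For each power of two $b\in[1/M,4]$, *accept* the triple $(m,T,b)$ if some closed interval of half-length $b$ contains at least 80% of these values. Select an accepted triple that minimizes $b^{2s}+m/(Mb)$. If there is none, report $\hat f=0$.

4. For the selected triple, let $n=\lfloor M_1/m\rfloor$. Let $\hat\varphi_Z$ be the empirical characteristic function of $T$ over $n$ disjoint batches from the fourth block. Let $\hat\varphi_T$ be that of $T$ over $n$ new scenarios with $m$ replicates each. Following Reference [15], invert
$$\hat\varphi=(\hat\varphi_T/\hat\varphi_Z)\,\mathbf 1\{|\hat\varphi_Z|\ge0.15\}$$
over $|t|\le1/(2b)$. Project the result onto a fixed $\mathcal L_2$ ball containing $\mathcal F$.

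The total cost is at most $5M_1\le M$. The projection cannot increase the loss, and it makes the loss bounded. Since $\rho_M(G)\ge1/M$, events of probability $O(1/M)$ may be ignored. In particular, $\mathrm ED^2\le C/M$, so we may assume $|D|\le1$.

### B.2 Existence of a Good Candidate

Choose $b_*\in(0,1]$ and $m_*=m_G(b_*)$ such that $b_*^{2s}+m_*/(Mb_*)\le2\rho_M(G)$. For large $M$, Equation (5) gives $b_*\ge1/M$ and
$$m_*^3\le Cb_*^{-2}\,\{2\rho_M(G)Mb_*\}^2\le CM^{6/(2s+3)}.$$
Hence $m_*\le CM^{2/5}$.

We claim that, with probability at least $1-1/M$, some candidate with $m\le Cm_*$ has the following property: under $G_D$, it lies in an interval of half-length $2b_*$ with probability at least $0.88$. Let $\mu$ be a mode of $G_D$. Put $w=M^{-4}$, $p=G_D([\mu-w,\mu+w])$, and $\kappa=10^{-5}/C_*$. Away from $\mu$, the distribution $G_D$ has a density $g$ that is monotone on each side. Consequently $g(y)\le1/|y-\mu|$.

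*Case 1: $p\ge\kappa/m_*$.* Take $m=2\lceil4m_*/\kappa\rceil$, which is at most $\sqrt M$ for large $M$. With probability at least $1-2e^{-4}>0.96$, each half of a batch has a point within $w$ of $\mu$. The closest pair is then at most $2w$ apart. The probability that some point farther than $b_*$ from $\mu$ has another point within $2w$ is at most
$$m^2\cdot4w\cdot(2/b_*)\le8M^{-2}.$$
Thus $T''_m$ is within $b_*$ of $\mu$ with probability at least $0.9$.

*Case 2: $p<\kappa/m_*$.* With the convention $g(\mu)=\infty$, the sets $\{g\ge u_j\}\cap[-M,M]$ are intervals. Using them in Equation (14) gives a function $\tilde q\le g$. Where $|y|\le M$ and $|y-\mu|>w$, we have $g(y)\le M^4$, and therefore
$$\tilde q(y)\ge\frac{g(y)}{1+M^{-1/2}}-M^{-2}.$$
Rounding the intervals inward to the grid loses mass at most $2M^{-6}u_K\le4M^{-2}$. The mass of $G_D$ outside $[-M,M]$ is at most $(\sigma^2+1)M^{-2}$. The rounded function $q$ thus satisfies $q\le g$ and $\int q\ge1-p-CM^{-1/2}$.

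Both $G_D$ and the normalization $Q\in\mathcal Q$ of $q$ dominate the measure $q(y)\,dy$. Hence $H^2(G_D,Q)\le2\,\mathrm{TV}(G_D,Q)\le2p+CM^{-1/2}$. By Equation (13), with probability at least $1-1/M$,
$$m_*H^2(G_D,\hat G)\le2C_*\kappa+CM^{-1/10}\log^2M\le10^{-4}.$$
Samples of size $m_*$ from $G_D$ and from $\hat G$ are then within $0.01$ in total variation. The statistic defining $m_G(b_*)$ shows that $b_{m_*}\le b_*$. Transferring back from $\hat G$ to $G_D$ proves the claim for $T'_{m_*}$.

### B.3 Risk of the Selected Candidate

There are at most $2\sqrt M$ candidates, and each is tested on at least $c\sqrt M$ fresh batches. By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical interval probabilities are within $0.05$ of the true ones, except on an event of probability $O(1/M)$.

Outside the exceptional events, the good candidate is accepted with a power of two $b\in[2b_*,4b_*)$. The selected triple therefore satisfies
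$$b^{2s}+m/(Mb)\le C\rho_M(G).$$
Its value $Z$ on a batch from $G_D$ lies in an interval of half-length $b$ with probability at least $0.75$, so Equation (11) applies.

Condition on $X_1$ and the first three blocks. By equivariance, the value of $T$ on a new scenario is $X_i-D+Z_i$, where $Z_i$ is an independent copy of $Z$. Let $\psi=\varphi_T/\varphi_Z$, the characteristic function of $X_i-D$. For $|t|\le1/(2b)$,
$$|\hat\varphi-\psi|\le\frac{|\hat\varphi_T-\varphi_T|+|\hat\varphi_Z-\varphi_Z|}{0.15}.$$
When $|\hat\varphi_Z|\ge0.15$, this follows from $|\psi|\le1$. Otherwise the left side is at most $1$, while $|\hat\varphi_Z-\varphi_Z|\ge0.15$.

Hence $\mathrm E|\hat\varphi-\psi|^2\le Cm/M$. By Equation (10), the estimate before projection has conditional risk at most $C\rho_M(G)$ for the density $f(\cdot+D)$. Finally, $\mathrm E\|f(\cdot+D)-f\|^2\le\|f'\|^2\,\mathrm ED^2\le C/M$. □

## C PROOF OF THEOREM 3

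Write $\ell(x)=x-a(x)$, so that $1/2\le\ell'\le3/2$. The replicates of scenario $i$ have left endpoint $L_i=\ell(X_i)$, and $Y_{ij}=L_i+a(X_i)\Gamma_{ij}/\alpha$.

Let $Y^{\min}_m$ be the minimum of the first $m$ replicates of a scenario. We have $\Pr[\Gamma>u]\le e^{-cu^\alpha}$ for $0\le u\le1$, and $\Pr[\Gamma>u]\le e^{-cu}$ for $u\ge1$. Integrating the $m$th power of these bounds gives
$$\mathrm E[(Y^{\min}_m-L)^2\mid X]\le Cm^{-2/\alpha}.\tag{15}$$
For the gamma density $g$ and $0<u\le6$, splitting the Hellinger integral at $2u$ gives
$$H^2(g,g(\cdot-u))\le2\Pr[\Gamma\le2u]+u^2\int_u^\infty\{(\sqrt g)'\}^2\le Cu^\alpha.\tag{16}$$
Equations (9), (15), and (16) show that $m_G(b)\asymp b^{-\alpha}$ for $b\le1$ when $G$ is the distribution of $\Gamma/\alpha-1$.

### C.1 Lower Bound

Taking $a\equiv1$ and applying Theorem 1 gives the first term of Equation (7).

For the second term, let $K=\lceil M^{1/(2\beta+1)}\rceil$, and divide $[0,1]$ into $K$ equal cells. Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)$. For $\theta\in\{0,1\}^K$, put
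$$a_\theta(x)=1+c_0K^{-\beta}\sum_{k=1}^K\theta_k\psi(Kx-k+1),\qquad f_\theta=f_0-a_\theta'/2.$$
Since $\beta\ge s+1$, a small $c_0$ ensures that $a_\theta\in\mathcal A_\beta$ and $f_\theta\in\mathcal F_+$.

The map $x\mapsto\ell_\theta(x)+1$ takes each cell onto itself and is the identity outside $[0,1]$. Thus $f_\theta=f_0(\ell_\theta+1)\,\ell_\theta'$, which means that $L_i+1$ has density $f_0$ for every $\theta$. Reveal all the $L_i$ to the procedure at no cost.

Given $L_i$, the difference $Y_{ij}-L_i$ is gamma with shape $\alpha$ and mean within $Cc_0K^{-\beta}$ of $1$. This mean depends on $\theta_k$ only if $L_i+1$ is in cell $k$. The Kullback–Leibler divergence between two such gamma distributions, with ratio of means $r$, is $\alpha(r-1-\log r)\le Cc_0^2K^{-2\beta}$.

Let $\theta^k$ be $\theta$ with coordinate $k$ flipped, and let $N_k$ count the replicates spent on cell $k$. The chain rule gives
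$$\sum_k\mathrm{KL}(P_\theta,P_{\theta^k})\le Cc_0^2K^{-2\beta}\sum_k\mathrm E_\theta N_k\le Cc_0^2K.$$
For small $c_0$, Pinsker's and Jensen's inequalities show that the average of $\mathrm{TV}(P_\theta,P_{\theta^k})$ over $k$ is at most $1/2$.

We finish with Assouad's argument [20]. The densities $f_\theta$ and $f_{\theta^k}$ differ only on cell $k$, by a squared distance $d^2=cK^{1-2\beta}$. Their two risks on that cell sum to at least $d^2\{1-\mathrm{TV}(P_\theta,P_{\theta^k})\}/2$. Summing over $k$ and averaging over $\theta$ gives a risk of at least $Kd^2/8\ge cM^{-2(\beta-1)/(2\beta+1)}$.

### C.2 Upper Bound

We may assume $M$ is large. We estimate the density $f_L$ of the endpoint and the function $\ell$ separately, and then use $f=f_L(\ell)\,\ell'$.

*Estimating $f_L$.* The derivatives of $\ell^{-1}$ of orders $1$ to $s+1$ are bounded. Hence $\|f_L^{(j)}\|\le C$ for $0\le j\le s$, and $\sup f_L\le C$.

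We use a multilevel estimator [8]. Put $b=M^{-1/(2s+1+\alpha)}$ and $m_j=2^j\lceil b^{-\alpha}\rceil$. Fix $q\in(1,2/\alpha)$, let $n_j=\lfloor c_1M2^{-qj}/m_0\rfloor$, and let $j_*$ be the last level with $n_j\ge1$. For small $c_1$, the cost $\sum_jn_jm_j$ is at most $M/3$.

At level $0$, average $\exp(\mathrm itY^{\min}_{m_0})$ over $n_0$ scenarios. At each level $1\le j\le j_*$, average
$$\exp(\mathrm itY^{\min}_{m_j})-\exp(\mathrm itY^{\min}_{m_{j-1}})$$
over $n_j$ new scenarios. Let $\hat\varphi(t)$ be the sum of these averages. Its mean telescopes to $\mathrm E\exp(\mathrm itY^{\min}_{m_{j_*}})$. By Equation (15), for $|t|\le1/(2b)$,
$$\mathrm E|\hat\varphi(t)-\varphi_L(t)|^2\le C\sum_{j=0}^{j_*}\frac{2^{-2j/\alpha}}{n_j}+C\,2^{-2j_*/\alpha}\le\frac{Cm_0}M.$$
The last step uses $q<2/\alpha$ and $2^{-qj_*}\le Cm_0/M$. Equation (10) now gives an estimate with
$$\mathrm E\|\hat f_L-f_L\|^2\le CM^{-2s/(2s+1+\alpha)}.\tag{17}$$

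*Estimating $\ell$.* We borrow from Reference [22] the device of heavily replicating a few evenly spaced scenarios. Let $K\asymp M^{1/(2\beta+1)}$ be a multiple of $\beta$, and let $z_k=(k-1/2)/K$ for $1\le k\le K$.

Screen $\lceil K\log^2M\rceil$ new scenarios with $\lceil K^2\log^2M\rceil$ replicates each. This costs at most $M/3$, since $\beta\ge2$. For each $k$, select the scenario whose average is nearest to $z_k$, and call its conditional expectation $x_k$.

Two events hold except with probability $O(1/M)$. Every $z_k$ has a screened $X_i$ within $1/(12K)$, because $f\ge1/4$ on $[0,1]$. Every screened average is within $1/(12K)$ of its conditional expectation, by Bernstein's inequality. When both hold, $|x_k-z_k|\le1/(4K)$ for all $k$, and we call the screening successful.

Draw $\lfloor M/(3K)\rfloor$ fresh replicates of each selected scenario. Let $A_k$ be their average and $\hat L_k$ their minimum. By Equation (15) and $\alpha<2$, given the screening,
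$$\mathrm E(A_k-x_k)^2+\mathrm E\{\hat L_k-\ell(x_k)\}^2\le CK/M\le CK^{-2\beta}.$$
Among the functions $x-a(x)$ with $a\in\mathcal A_\beta$, choose $\hat\ell$ to minimize $\sum_k\{\hat L_k-\hat\ell(A_k)\}^2$ to within $1/M$. A measurable choice can be made from a countable subset that is dense for locally uniform convergence.

Put $u=\hat\ell-\ell$. Both functions are Lipschitz, and $\ell$ is feasible in the minimization. The triangle inequality therefore gives
$$\mathrm E\sum_ku(x_k)^2\le CK^{1-2\beta}.\tag{18}$$

Suppose the screening is successful. Divide $[0,1]$ into blocks of length $\beta/K$. Each block contains $\beta$ of the points $x_k$, separated by at least $1/(2K)$. On a block, let $P$ be the Taylor polynomial of $u$ of degree $\beta-1$. Then $|u-P|+|u'-P'|/K\le CK^{-\beta}$. Lagrange's interpolation formula gives $|P|+|P'|/K\le C\max|P(x_k)|$, where the maximum is over the points in the block. Squaring, integrating, and summing over blocks yields
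$$\int_0^1\{u^2+(u')^2\}\le CK^{2-2\beta}+CK\sum_ku(x_k)^2.$$
Since $u$ and $u'$ are always bounded, a failed screening contributes only $O(1/M)$ to the expectation. With Equation (18), this gives
$$\mathrm E\int_0^1\{u^2+(u')^2\}\le CM^{-2(\beta-1)/(2\beta+1)}.\tag{19}$$

*Combining the estimates.* Let $\hat f=\hat f_L(\hat\ell)\,\hat\ell'$. Then
$$\hat f-f=(\hat f_L-f_L)(\hat\ell)\,\hat\ell'+u\,\hat\ell'\int_0^1f_L'(\ell+vu)\,dv+f_L(\ell)\,u'.$$
For $0\le v\le1$, the map $\ell+vu$ has derivative in $[1/2,3/2]$. By a change of variables, the $\mathcal L_2[0,1]$ norms of the first two terms are at most $C\|\hat f_L-f_L\|$ and $C\|f_L'\|\sup_{[0,1]}|u|$. The third term is at most $C|u'|$ pointwise. Since $\sup_{[0,1]}u^2\le2\int_0^1\{u^2+(u')^2\}$, Equations (17) and (19) complete the proof. □

## D DERIVATIONS FOR THE EXAMPLES IN SECTION 3

### D.1 Proof of Corollary 1

If $\mathcal I(G)<\infty$, then Equations (8) and (9) give $m_G(b)\ge cb^{-2}$. The result follows from Theorem 1 and Equation (5).

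Suppose $\mathcal I(G)=\infty$. Huber's characterization [10; 11, Theorem 4.2] states that $\mathcal I(G)$ is the supremum of $(\int\psi'\,dG)^2/\int\psi^2\,dG$ over compactly supported $C^1$ functions $\psi$ with $\int\psi^2\,dG>0$. Given $\eta>0$, we can therefore choose $\psi$ with $\mathrm E\psi'(\epsilon)=1$ and $\mathrm E\psi(\epsilon)^2\le\eta$.

Consider the equivariant one-step statistic
$$T=\bar Y+\frac1m\sum_{j=1}^m\psi(Y_j-\bar Y)-\mathrm E\psi(\epsilon).$$
Since $\psi'$ is uniformly continuous and $\bar Y-x=O_P(m^{-1/2})$,
$$\sqrt m\,(T-x)=\frac1{\sqrt m}\sum_{j=1}^m\{\psi(\epsilon_j)-\mathrm E\psi(\epsilon)\}+o_P(1).$$
The central limit theorem gives $\limsup_{b\to0}b^2m_G(b)\le4\eta$. Hence $m_G(b)=o(b^{-2})$.

Taking $b=\delta M^{-1/(2s+3)}$ in Equation (4) gives $\limsup_MM^{2s/(2s+3)}\rho_M(G)\le\delta^{2s}$ for every $\delta>0$. Theorem 1 completes the proof. □

### D.2 Proof of Theorem 4

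*Construction.* Let $w_0(v)=f_0(v-2)$, which is supported in $[1,4]$. We will choose positive multiples $K_1,K_2,\dots$ of $2\pi$ with $K_{n+1}\ge(n+3)K_n$. Define
$$w_n(v)=w_0(v)\prod_{k=1}^n(1+\cos K_kv).$$
The finite sums $\omega=\sum_ke_kK_k$ with $e_k\in\{-1,0,1\}$ are distinct multiples of $2\pi$. Put $c_\omega=2^{-\sum|e_k|}$.

The function $\varphi_{w_0}$ vanishes at nonzero multiples of $2\pi$, so each $w_n$ is a probability density. Since $|\varphi_{w_0}(t)|\le C/(1+t^2)$, these densities converge weakly to the distribution of a random variable $W\in[1,4]$ with
$$\varphi_W(t)=\sum_\omega c_\omega\,\varphi_{w_0}(t+\omega).\tag{20}$$
Let $G$ be the distribution of $\log W$. Centering it affects neither $m_G$ nor the singularity of its translates, so we omit the centering.

*Singularity of the translates.* Equation (20) gives $\varphi_W(K_k)=1/2$ and $\varphi_W(K_k-K_l)=1/4$ for $k\ne l$. The variables $e^{\mathrm iK_kW}$ are thus uncorrelated with mean $1/2$. Writing $S_n(v)=n^{-1}\sum_{k\le n}e^{\mathrm iK_kv}$, we obtain $S_n(W)\to1/2$ in probability.

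Now fix $\gamma>0$ with $\gamma\ne1$. As $k\to\infty$, every ratio $\omega/K_k$ is either within $O(1/k)$ of $\{-1,0,1\}$ or has modulus at least $k/2$. In contrast, $\gamma(K_k-K_l)/K_k\to\gamma$ uniformly in $l<k$. The distance from $\gamma(K_k-K_l)$ to the set of all $\omega$ therefore tends to infinity. By Equation (20), $\varphi_W(\gamma(K_k-K_l))\to0$ uniformly in $l<k$.

It follows that $\mathrm E|S_n(\gamma W)|^2\to0$. The distributions of $W$ and $\gamma W$ are therefore mutually singular. So are $G$ and $G_u$ for $u=\log\gamma$.

*A sufficiently high frequency is invisible at an unknown location.* Let $g_n(y)=e^yw_n(e^y)$, so that $g_{n+1}(y)=g_n(y)\{1+\cos(K_{n+1}e^y)\}$. Fix $m$ and a bounded interval $I$. Let $P_n^{m,I}$ be the distribution of $(x+\epsilon_1,\dots,x+\epsilon_m)$, where $x$ is uniform on $I$ and the errors are independent with density $g_n$. The density of $P_{n+1}^{m,I}$ at $y$ is
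$$\frac1{|I|}\int_I\prod_{j=1}^mg_n(y_j-x)\{1+\cos(K_{n+1}e^{y_j}e^{-x})\}\,dx.$$
Expanding the product of the braces gives terms proportional to $\exp(\mathrm iK_{n+1}e^{-x}\sum_je_je^{y_j})$, with $e_j\in\{-1,0,1\}$. For almost every $y$, the sum in the exponent is nonzero unless every $e_j$ is zero.

By the Riemann–Lebesgue lemma in the variable $e^{-x}$, this density converges almost everywhere to that of $P_n^{m,I}$ as $K_{n+1}\to\infty$. Scheffé's lemma gives
$$\mathrm{TV}(P_{n+1}^{m,I},P_n^{m,I})\to0.\tag{21}$$

*Choosing the frequencies.* Take $K_1=2\pi$, and suppose that $K_1,\dots,K_n$ have been chosen. The density $g_n$ is smooth and compactly supported, so $\mathcal I(g_n)<\infty$. Choose an integer $N_n\ge n$ so large that $m_n=\lfloor N_n^{2-1/n}\rfloor$ satisfies $4m_n\mathcal I(g_n)/N_n^2\le1/4$.

Let $I_n=[0,1/N_n]$ and $I'_n=[4/N_n,5/N_n]$. Equation (8) and convexity give
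$$\mathrm{TV}(P_n^{m_n,I_n},P_n^{m_n,I_n'})\le1/2.$$
Now choose $K_{n+1}$ so large that the distance in Equation (21) is at most $2^{-n}/20$ for all the pairs $(m_k,I_k)$ and $(m_k,I_k')$ with $k\le n$.

For each such pair, the distributions $P_n^{m,I}$ converge in total variation. By weak convergence, the limit is the corresponding distribution with errors from $G$. Under $G$, samples of size $m_n$ with location uniform on $I_n$ and on $I_n'$ are therefore within $1/2+2/20=0.6$ in total variation. A statistic accurate to $1/N_n$ with probability $0.9$ would force this distance to be at least $0.8$. Hence
$$m_G(1/N_n)\ge N_n^{2-1/n}.$$

Take $M=N_n^{2s+3}$ in Equation (4). For $b\ge1/N_n$, the first term is at least $N_n^{-2s}$. For $b<1/N_n$, the second term is at least $N_n^{-2s-1/n}$. Theorem 1 gives
$$R_M(G)\ge cM^{-(2s+1/n)/(2s+3)}$$
along these budgets. The matching upper bound on the limit superior follows from Theorem 1 and Equation (5). □

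## REFERENCES

[1] Lucien Birgé. 1983. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

[2] Lucien Birgé. 2006. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

[3] Mark Broadie, Yiping Du, and Ciamac C. Moallemi. 2011. Efficient risk estimation via nested sequential simulation. *Manag. Sci.* 57, 1172–1194.

[4] Spencer Compton and Gregory Valiant. 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[5] Aurore Delaigle, Peter Hall, and Alexander Meister. 2008. On deconvolution with repeated measurements. *Ann. Statist.* 36, 665–685.

[6] Jianqing Fan. 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

[7] Jianqing Fan. 1992. Deconvolution with supersmooth distributions. *Canad. J. Statist.* 20, 155–169.

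[8] Michael B. Giles. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

[9] Richard D. Gill and Boris Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

[10] Peter J. Huber. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

[11] Peter J. Huber and Elvezio M. Ronchetti. 2009. *Robust Statistics* (2nd ed.). Wiley.

[12] I. A. Ibragimov and R. Z. Has'minskii. 1981. *Statistical Estimation: Asymptotic Theory*. Springer.

[13] Jasper C. H. Lee and Paul Valiant. 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

[14] JungHo Lee and Edward H. Kennedy. 2026. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[15] Michael H. Neumann. 1997. On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* 7, 307–330.

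[16] Son P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.

[17] Replication counts for estimating a distribution of means. Preprint, arXiv:2612.50815.

[18] Samuel G. Steckley, Shane G. Henderson, David Ruppert, Ran Yang, Daniel W. Apley, and Jeremy Staum. 2016. Estimating the density of a conditional expectation. *Electron. J. Statist.* 10, 736–760.

[19] Yunpeng Sun, Daniel W. Apley, and Jeremy Staum. 2011. Efficient nested simulation for estimating the variance of a conditional expectation. *Oper. Res.* 59, 998–1007.

[20] Alexandre B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[21] Yifei Wang, Tavor Z. Baharav, Yanjun Han, Jiantao Jiao, and David Tse. 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

[22] Ran Yang, David Kent, Daniel W. Apley, Jeremy Staum, and David Ruppert. 2021. Bias-corrected estimation of the density of a conditional expectation in nested simulation problems. *ACM Trans. Model. Comput. Simul.* 31, 4, Article 22.

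[23] Antoni Zygmund. 1959. *Trigonometric Series* (2nd ed.), Vol. I. Cambridge University Press.
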